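\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathsf{M}^{(c)}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Group Testing Bound for Distributed Computing with Attacked Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server uses group tests to find $L$ unreliable workers among $n\geq 2$. Each unreliable worker is attacked with probability $\alpha$ in each time-slot, independently of everything else, and a test is positive exactly when it contains a currently attacked worker. Jain, Cardone and Mohajer proved that, for a fixed unreliable set and suitable parameters, a Bernoulli design with their threshold decoder has error probability at most $n^{-\beta}$ using at most $450(1+\beta)L\log(n)/\alpha$ tests. This work gives a short proof of that theorem. The argument has two steps: (i) a union bound on a single test shows that a reliable worker earns a point with at most a quarter of the probability with which an unreliable worker does; and (ii) Markov's inequality turns this gap into the error bound. The expected scores are never computed. The constant drops from $450$ to $72$, the density of the design remains independent of $\alpha$, and at most $18(1+\beta)\log(n)/\alpha$ time-slots are used.
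\end{abstract}

\section{Introduction}
A server that spreads a coded computation over many workers can examine a whole group of their answers with one parity check. Finding the workers that corrupt their answers is then an instance of group testing~\cite{dorfman}. Jain, Cardone and Mohajer~\cite{jcm23} studied the case in which $L$ of the $n$ workers are \emph{unreliable}: in each time-slot, such a worker misbehaves only with probability $\alpha$, and its state is shared by all the tests of that time-slot. Their main result~\cite[Theorem~1]{jcm23} is that the parameters of a Bernoulli design and of a threshold decoder can be chosen so that $450(1+\beta)L\log(n)/\alpha$ tests give error probability at most $n^{-\beta}$.

The proof in~\cite{jcm23} computes the expected scores of the decoder exactly. Because the tests of a time-slot are dependent, it conditions on the number of attacked workers, which leads to the sums
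\begin{equation}\label{eq:mixture}
\sum_{\ell=0}^{x}\binom{x}{\ell}\alpha^\ell(1-\alpha)^{x-\ell}\bigl(1-q(1-q)^\ell\bigr)^m
\end{equation}
for $x\in\{L-1,L\}$, where $q$ is the density of the design and $m$ is the number of tests per time-slot. These sums are estimated through a concavity calculation, Jensen's inequality and Pascal's identity. The estimates are then carried through two Chernoff bounds, whose constants are tuned numerically.

The nearest related setting is the \emph{dilution} model~\cite{atia,cheraghchi}, in which the state of a defective item is redrawn for every test. For that model, Arpino, Grometto and Bandeira~\cite{arpino} obtain $O(L\log(n)/\alpha)$ tests with a density that depends on $\alpha$. A later paper of Jain, Cardone and Mohajer~\cite{jcm24} reaches the same order with a density that does not. It uses a $0/1$ score, which is the case $m=1$ of the score used below, and its analysis again passes through sums of the type~\eqref{eq:mixture}. Applying a dilution result directly to the model of~\cite{jcm23} means running one test per time-slot, which multiplies the order of the number of time-slots by $L$.

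The contribution of this work is a proof of~\cite[Theorem~1]{jcm23} that needs neither~\eqref{eq:mixture} nor any other description of the joint law of the tests in a time-slot. It rests on two observations: (i) a reliable worker can earn a point in a time-slot only if the \emph{first} test that it joins there is positive, so its other tests can be ignored; and (ii) once the threshold is placed between an upper bound on one expected score and a lower bound on the other, no further estimate is needed. The rest is the standard exponential moment method of Chernoff~\cite{chernoff}, which we write out. Section~\ref{sec:model} recalls the model and Section~\ref{sec:gt} proves the theorem, with $72$ in place of $450$. Section~\ref{sec:scheme}, which the proof does not use, checks that the new parameters retain the reconstruction property required by the coding scheme of~\cite{jcm23}.

\noindent\textbf{Notation.} We write $[n]$ for $\{1,\dots,n\}$ and $\log$ for the natural logarithm. Symbols for the model and the decoder follow~\cite{jcm23}.

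\section{System Model}\label{sec:model}
Let $n\geq2$ and $L\geq1$ be integers, and let $\alpha\in(0,1]$. The unreliable workers form a fixed, unknown set $\cL\subseteq[n]$ with $|\cL|\leq L$, whose indicator is the $L$-sparse vector $\bm{x}\in\{0,1\}^n$. In time-slot $z$, a random subset $\cL_z\subseteq\cL$ is \emph{attacked}, with
\begin{equation}\label{eq:attack}
\PP(w\in\cL_z)=\alpha,\qquad w\in\cL .
\end{equation}
The attacks are independent across workers and time-slots, and independent of the choice of the tests.

The server runs $m$ tests in each of $Z$ time-slots, so $M=mZ$ tests in all. Those of time-slot $z$ are indexed by $\cT_z=\{(z-1)m+1,\dots,zm\}$. The \emph{contact matrix} $\cM\in\{0,1\}^{M\times n}$ has $\cM_{j,w}=1$ when test $j$ contains worker $w$, and the test results are
\begin{equation}\label{eq:y}
\bm{y}_j=\bigvee_{u\in\cL_z}\cM_{j,u},\qquad j\in\cT_z .
\end{equation}
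From $\cM$ and $\bm{y}$, the server forms an estimate $\hat{\bm{x}}$. The error probability $P_e=\PP(\hat{\bm{x}}\neq\bm{x})$ is taken over $\cM$ and the attacks.

\section{Group Testing with the Threshold Decoder}\label{sec:gt}
Both the design and the decoder are those of~\cite{jcm23}.

\noindent\textbf{Bernoulli design:} \textit{The entries of $\cM$ are independent, and each equals $1$ with probability $q$.}

\noindent\textbf{The $(d,\epsilon)$-threshold decoder:} \textit{Let $\cS_{w,z}=\{j\in\cT_z:\cM_{j,w}=1\}$ be the set of tests that worker $w$ joins in time-slot~$z$. Give $w$ the score}
\begin{equation}\label{eq:score}
I_{w,z}=\begin{cases}
\epsilon & \text{if } \cS_{w,z}=\varnothing,\\
1 & \text{if } \cS_{w,z}\neq\varnothing \text{ and } \bm{y}_j=1\ \forall j\in\cS_{w,z},\\
0 & \text{otherwise}.
\end{cases}
\end{equation}
\textit{Set $\hat{\bm{x}}_w=1$ exactly when the total $I_w=\sum_{z=1}^Z I_{w,z}$ is at least~$d$.}

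Within one time-slot, \eqref{eq:score} is essentially the classical COMP rule (see, e.g.,~\cite{chan}), which suspects an item when all of its tests are positive.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\beta>0$. There are parameters $(q,m,Z,d,\epsilon)$, with $q$ and $m$ depending only on $L$, for which the $(d,\epsilon)$-threshold decoder has $P_e\leq n^{-\beta}$ for each fixed $L$-sparse $\bm{x}$, and
\[
M\leq 72(1+\beta)\frac{L\log n}{\alpha},\qquad Z\leq 18(1+\beta)\frac{\log n}{\alpha}.
\]
\end{theorem}

\begin{rem}
Theorem~\ref{thm:main} implies~\cite[Theorem~1]{jcm23}, which asserts that some choice of $(q,m,Z,d,\epsilon)$ gives the same error bound with $450$ in place of $72$. Our choice differs from the one made there. It keeps $q$ independent of $\alpha$, and it needs fewer time-slots than the roughly $67(1+\beta)\log(n)/\alpha$ used in~\cite{jcm23}.
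\end{rem}

We take
\begin{equation}\label{eq:par}
q=\frac{1}{4L},\quad m=4L,\quad Z=\left\lceil\frac{16(1+\beta)\log n}{\alpha}\right\rceil,\quad \epsilon=0 .
\end{equation}
A worker joins at least one test of a given time-slot with probability $p:=1-(1-q)^m\geq 1-e^{-1}>1/2$. Hence
\begin{equation}\label{eq:mu}
\mu:=Z\alpha p\geq 8(1+\beta)\log n .
\end{equation}
The threshold $d$ is defined by $2^d=e^{3\mu/8}$.

The following proposition, proved in Appendix~\ref{app:prop}, separates the two kinds of workers.

\begin{prop}\label{prop:gap}
With the parameters in~\eqref{eq:par}, we have $\E[I_w]\geq\mu$ for $w\in\cL$, and $\E[I_w]\leq\mu/4$ for $w\notin\cL$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a worker $w$. The score $I_{w,z}\in\{0,1\}$ depends only on $\cL_z$ and on the rows $\cT_z$ of $\cM$, so $I_{w,1},\dots,I_{w,Z}$ are independent. Since $1+t\leq e^t$, for every $s>0$ we have
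\begin{equation}\label{eq:mgf}
\E\bigl[s^{I_w}\bigr]=\prod_{z=1}^Z\bigl(1+(s-1)\E[I_{w,z}]\bigr)\leq e^{(s-1)\E[I_w]} .
\end{equation}
A reliable worker is therefore wrongly accused with probability
\[
\PP(I_w\geq d)\stackrel{\rm(a)}{\leq}2^{-d}\,\E\bigl[2^{I_w}\bigr]\stackrel{\rm(b)}{\leq}e^{-3\mu/8+\mu/4}=e^{-\mu/8},
\]
and an unreliable worker is missed with probability
\[
\PP(I_w<d)\stackrel{\rm(a)}{\leq}2^{d}\,\E\bigl[2^{-I_w}\bigr]\stackrel{\rm(b)}{\leq}e^{3\mu/8-\mu/2}=e^{-\mu/8}.
\]
In both lines, (a) is Markov's inequality, and (b) combines Proposition~\ref{prop:gap} with~\eqref{eq:mgf}, at $s=2$ and $s=1/2$ respectively. Summing over the workers and using~\eqref{eq:mu} gives
\[
P_e\leq n\,e^{-\mu/8}\leq n^{-\beta}.
\]
Finally, $(1+\beta)\log(n)/\alpha\geq\log 2>1/2$, so the rounding in~\eqref{eq:par} leaves $Z\leq18(1+\beta)\log(n)/\alpha$. The bound on $M=4LZ$ follows.
\end{proof}

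\begin{rem}
The parameter $\epsilon$ adds the same amount $Z\epsilon(1-p)$ to every expected score. In~\cite{jcm23}, the threshold is a multiple of the exact expected score of a reliable worker, and $\epsilon>0$ supplies the lower bound on this quantity that the false alarm estimate then needs. Our threshold is tied to $\mu$, which is why $\epsilon=0$ suffices.
\end{rem}

\section{Use in the Distributed Scheme}\label{sec:scheme}
The coding scheme of~\cite[Section~IV]{jcm23} turns each row of $\cM$ into a parity check with the same support. To repair the answer of a worker $w\in\cL$, it asks for a row that contains $w$, no other unreliable worker, and at least one reliable worker. This \emph{reconstruction criterion} is verified in~\cite[Lemma~3]{jcm23} for $n\geq2L$, using the numerical parameters chosen there. The same calculation, given in Appendix~\ref{app:lemma}, applies to ours.

\begin{lemma}\label{lem:rec}
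Let $|\cL|=L$ and $n\geq 2L$, and use the parameters in~\eqref{eq:par}. With probability at least $1-n^{-\beta}$, the reconstruction criterion holds for every $w\in\cL$.
\end{lemma}

\appendices

\section{Proof of Proposition~\ref{prop:gap}}\label{app:prop}
Fix a time-slot $z$, and recall that $\PP(\cS_{w,z}\neq\varnothing)=p$.

Let $w\in\cL$. If $w$ is attacked and joins some test, then all of its tests are positive and $I_{w,z}=1$. The two conditions are independent, so $\E[I_{w,z}]\geq\alpha p$.

Now let $w\notin\cL$. By~\eqref{eq:y} and the union bound, each test $j\in\cT_z$ satisfies
\begin{equation}\label{eq:union}
\PP(\bm{y}_j=1)\leq\sum_{u\in\cL}\PP\bigl(\cM_{j,u}=1,\ u\in\cL_z\bigr)\leq Lq\alpha=\frac{\alpha}{4}.
\end{equation}
Let $F_j$ be the event that $j$ is the smallest element of $\cS_{w,z}$. These events partition $\{\cS_{w,z}\neq\varnothing\}$, so their probabilities sum to $p$. Then
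\[
\E[I_{w,z}]\stackrel{\rm(a)}{\leq}\sum_{j\in\cT_z}\PP(F_j,\ \bm{y}_j=1)
\stackrel{\rm(b)}{\leq}\frac{\alpha}{4}\sum_{j\in\cT_z}\PP(F_j)=\frac{\alpha p}{4}.
\]
Here, (a) holds because $w$ scores only if its first test is positive. Step (b) uses~\eqref{eq:union} and the independence of $F_j$ and $\bm{y}_j$: the former depends only on column $w$ of $\cM$, and the latter only on the attacks and the columns indexed by $\cL$.

Summing both bounds over $z\in[Z]$ proves the proposition.

\section{Proof of Lemma~\ref{lem:rec}}\label{app:lemma}
A given row meets the criterion for $w\in\cL$ with probability
\[
q(1-q)^{L-1}\bigl(1-(1-q)^{n-L}\bigr)\geq q\cdot\frac34\cdot\frac15=\frac{3q}{20},
\]
because $(1-q)^{L-1}\geq1-Lq=3/4$ and $(1-q)^{n-L}\leq e^{-1/4}\leq4/5$. The rows are independent and $qM=Z\geq16(1+\beta)\log n$. Hence all of them fail with probability at most $e^{-3Z/20}\leq n^{-1-\beta}$. A union bound over the $L\leq n$ unreliable workers proves the lemma.

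\end{document}
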